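# Can an Ensemble of Isolated Bandits Learn Faster Than Its Members?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hedged Bandits architecture, local learners with different features and different prediction rules learn in isolation, and an ensemble learner fuses their predictions. Known guarantees say that adding learners hardly slows the ensemble down. We ask whether it can speed the ensemble up. Suppose that each learner has $K$ rules with $\alpha$-Hölder accuracies on $[0,1]^d$, and attaches one of $B\ge2$ tags to each prediction. We prove that the minimax average regret over $T$ rounds against the $s$th best local oracle is, up to logarithmic factors, the median of

$$\Big(\frac KT\Big)^{\frac{\alpha}{2\alpha+d}},\qquad \Big(\frac{K}{sBT}\Big)^{\frac{\alpha}{2\alpha+2d}},\qquad \Big(\frac{\max\{1,K/s\}}{T}\Big)^{\frac{\alpha}{2\alpha+d}}.$$

Thus $s\le K$ good learners can learn $s$ times faster than one, although they solve unrelated problems and never receive a message. The full speed-up requires enough tags to name the cell of the feature space that contains the instance. Below a lower threshold, no tagging scheme and no fusion rule improves on the rate of a single learner. One efficient algorithm attains the rate for all $s$ simultaneously and preserves the individual guarantee of every learner.

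## I. Introduction

When an event is recorded at several sites, each site can train its own predictor and forward only its predictions. A site usually has many candidate classifiers but can run only one per instance, so it spends much of its time finding out which classifier works where. Two questions arise when several sites are about equally informative. Can they share this burden, even though what one site learns says nothing about the classifiers of another? If so, what must they disclose?

Tekin, Yoon and van der Schaar [1] model each site as a *local learner* (LL) that runs a contextual bandit algorithm. An *ensemble learner* (EL) runs Hedge on the predictions. Their bound for the EL is the regret of one LL plus $2\sqrt{T\log M}$, where $M$ is the number of LLs, and they conclude that $M$ has a negligible effect on the learning rate. They also propose an Active EL, which is told which LLs are exploring, and a Contextual EL, which sees some features. They do not study whether this information lets the ensemble approach the local oracles faster than its members do.

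In this paper we determine when it does. A natural plan is to let each LL search a small random part of its rules, and to follow an LL that appears to have been lucky. The obstacle is selection bias. An LL measures accuracy conditionally on its own features. The EL needs accuracy conditionally on following that LL, and this event depends on everyone's features. We show how to remove the bias and how much communication its removal requires.

Our contributions are as follows.

- We give algorithms for the LLs and the EL that attain the rate in the abstract. They need no knowledge of $s$, no shared randomness and no assumption on the dependence between the LLs' features.
- We prove a lower bound that matches up to logarithmic factors for every $s$ and $B$. It covers all local algorithms and all fusion rules, including votes.
- We show that, given enough tags, isolated LLs attain the rate of a central controller that sees all their data.
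- We show that one bit of feedback per round removes the need for large tags. The obstruction therefore comes from the one-way flow of information in [1].

## II. Problem Description

We use the model of [1]. At time $t$, LL $i\in\{1,\dots,M\}$ observes an instance $X_i(t)\in[0,1]^d$. It owns a set $\mathcal F_i$ of $K$ prediction rules. The label is $Y(t)$, and the output of rule $f$ is $\hat Y_f(t)$. The tuples of all instances, the label and all outputs are i.i.d. over time. We call these tuples the *data*. Dependence within a tuple is arbitrary.

The reward of $f\in\mathcal F_i$ is $R_f(t)=\mathrm I(\hat Y_f(t)=Y(t))$, and its accuracy is $\pi_f(x)=\mathrm E[R_f(t)\mid X_i(t)=x]$. Rules are black boxes, whose outputs are seen only when they are selected.

**Assumption 1.** There are $L>0$ and a known $\alpha\in(0,1]$ such that $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$ for all $f,x,x'$.

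Each round proceeds as follows.

1. Each LL observes its instance, selects one rule and observes its output.
2. It sends this output to the EL, together with a *tag* in $\{0,\dots,B-1\}$. The tag may depend on everything the LL has seen.
3. The EL predicts, and the label is revealed to everyone.

The LLs receive no messages. We call algorithms that obey this protocol a *one-way system with $B$ tags*. The Active EL of [1] uses two tags. A quantized confidence bound or a quantized feature vector is also a tag.

We write $V_i(t)$ for the reward of the rule selected by LL $i$, and $R_{\rm EL}(t)$ for the reward of the EL. Throughout, $T\ge3$ is known, $2\le K\le T$, $M\le T$ and $B\ge2$. The symbols $c,C$ denote positive constants that depend only on $\alpha,d,L$.

## III. Performance Metrics: Regret

The *local oracle* (LO) of LL $i$ selects the most accurate rule for each instance. Its accuracy is $\mu_i=\mathrm E\max_{f\in\mathcal F_i}\pi_f(X_i(t))$. Let $\mu_{(1)}\ge\dots\ge\mu_{(M)}$ be these accuracies in order, and define

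$$\mathrm{Reg}_i(T)=T\mu_i-\mathrm E\sum_{t=1}^TV_i(t),\qquad \mathrm{Reg}^{(s)}(T)=T\mu_{(s)}-\mathrm E\sum_{t=1}^TR_{\rm EL}(t).$$

The expected regret of the EL in [1] is $\mathrm{Reg}^{(1)}(T)$. It equals $\mathrm{Reg}^{(s)}(T)$ when $s$ oracles tie for first place.

Put $\gamma=\alpha/(2\alpha+d)\le1/3$ and

$$\varepsilon_{\rm solo}=\Big(\frac KT\Big)^\gamma,\qquad \varepsilon_{\rm pool}=\Big(\frac{\max\{1,K/s\}}T\Big)^\gamma,\qquad \varepsilon_{\rm tag}=\Big(\frac K{sBT}\Big)^{\frac\alpha{2\alpha+2d}}.$$

Since $\varepsilon_{\rm pool}\le\varepsilon_{\rm solo}$, their median is

$$\varepsilon(s,B)=\min\{\varepsilon_{\rm solo},\max\{\varepsilon_{\rm pool},\varepsilon_{\rm tag}\}\}=\max\{\varepsilon_{\rm pool},\min\{\varepsilon_{\rm solo},\varepsilon_{\rm tag}\}\}.$$

## IV. A Scouting Algorithm for the LLs

We use the algorithm IUP of [1] as a subroutine. By [1, Theorem 1], its expected regret with a partition into $m^d$ cubes is at most

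$$C\Big(Tm^{-\alpha}+Km^d+\sqrt{Km^dT\log(Km^dT)}\Big).$$

We run it with $m=\lceil(T/K)^{1/(2\alpha+d)}\rceil$, which gives regret at most $CT\varepsilon_{\rm solo}\sqrt{\log T}$.

In addition, each LL examines a few rules closely in a few cells of a second partition. Let $\mathcal L$ be the set of $m\in\{1,2,4,\dots\}$ with $m^{2\alpha+d}\le T$. For $m\in\mathcal L$ put

$$k_m=\min\{K,\lfloor Tm^{-2\alpha-d}\rfloor\},\qquad r_m=\min\{B-1,m^d\}.$$

> **Scouting IUP for LL $i$**
>
> *Initialization, with independent private randomness:*
> 1. Draw $m$ uniformly from $\mathcal L$. Partition $[0,1]^d$ into $m^d$ equal cubes, called cells.
> 2. Choose $r_m$ cells uniformly at random and number them $1,\dots,r_m$.
> 3. Choose a shortlist of $k_m$ rules uniformly at random.
> 4. Start a copy of anytime Exp3 in each numbered cell. Its actions are the shortlisted rules and the action "use IUP's proposal".
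>
> *At time $t$:* Obtain IUP's proposal for $X_i(t)$ and toss a fair coin.
> - On heads, use the proposal, update IUP and send tag $0$.
> - On tails in an unnumbered cell, use the proposal, update nothing and send tag $0$.
> - On tails in cell number $b$, use and update that cell's Exp3, and send tag $b$.

The tags do not depend on any observed reward. The analysis uses this to exclude selection bias.

## V. A Cascade Algorithm for the EL

The EL asks, for each $i$ and each tag, whether LL $i$ improves on the ensemble formed by LLs $1,\dots,i-1$. Each comparison uses the asymmetric Prod update of [2], [3], which loses almost nothing against its default choice.

> **Cascade**
>
> For each pair $(i,b)$, divide the rounds in which LL $i$ sends tag $b$ into consecutive blocks of lengths $1,2,4,\dots$. At the start of the block of length $2^j$, set $w_{i,b}=T^{-3}$ and $\eta_{i,b}=2^{-j/2-1}$.
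>
> *At time $t$, with received tags $b_1,\dots,b_M$:*
> 1. Put $q_i(t)=w_{i,b_i}/(1+w_{i,b_i})$.
> 2. For $i=M,M-1,\dots,1$, stop and follow LL $i$ with probability $q_i(t)$. If no LL is chosen, follow LL $1$.
> 3. After the label arrives, put $U_0(t)=0$. For $i=1,\dots,M$, compute $\delta_i(t)=V_i(t)-U_{i-1}(t)$ and $U_i(t)=U_{i-1}(t)+q_i(t)\delta_i(t)$.
> 4. Multiply each $w_{i,b_i}$ by $1+\eta_{i,b_i}\delta_i(t)$.

A round takes $O(M)$ operations. Averaged over step 2, the reward of the EL is at least $U_M(t)$. The EL need not know the partitions or which cell a tag denotes.

## VI. Analysis of the Regret

We first show that scouting preserves the rate of each LL.

**Theorem 1 (Regret bound for LL $i$).** Scouting IUP satisfies $\mathrm{Reg}_i(T)\le CT\varepsilon_{\rm solo}\sqrt{\log T}$.

*Proof.* See Appendix A.

**Theorem 2 (Regret bound for the EL).** If the LLs run Scouting IUP and the EL runs Cascade, then for every $s\in\{1,\dots,M\}$,

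$$\mathrm{Reg}^{(s)}(T)\le C\,T\,\varepsilon(s,B)\log^2T .$$

*Proof.* See Appendix B.

For the benchmark of [1], Theorem 2 gives

$$\mathrm{Reg}^{(1)}(T)\le T\min_{s}\big\{\mu_{(1)}-\mu_{(s)}+C\varepsilon(s,B)\log^2T\big\}.$$

The choice $s=1$ recovers [1, Theorem 3] up to logarithmic factors. Larger $s$ helps when several oracles are close to the best. The next theorem shows that the dependence on $K,s,B,T$ is optimal.

**Theorem 3 (Lower bound for one-way systems).** Fix $s\le M$. For every one-way system with $B$ tags, even with shared randomness and knowledge of $s$, there is a problem with binary labels that satisfies Assumption 1, has $\mu_{(1)}=\mu_{(s)}$, and forces

$$\mathrm{Reg}^{(s)}(T)\ge c\,T\,\varepsilon(s,B)/\log^2(2s).$$

*Proof.* See Appendix E.

The proof is built on Simpson's paradox. All good rules have the same accuracy given their owner's instance, but they earn it in different rounds. Some earn it in rounds where many LLs are right together, while others are needed in the remaining rounds. An LL almost never has enough data to tell whether a good rule it has found is of the second kind. The EL can recover this information from the identity of the cell, and a small tag alphabet conceals that identity.

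**Remark 1 (Three regimes).** Let $s\le K$ and $n_s=(sT/K)^{d/(2\alpha+d)}$. Up to constants, $n_s$ is the number of cells needed for accuracy $\varepsilon_{\rm pool}$. Comparing the three rates gives

$$\varepsilon(s,B)=\begin{cases}\varepsilon_{\rm solo},& B\le n_1/s,\\ \varepsilon_{\rm tag},& n_1/s\le B\le n_s,\\ \varepsilon_{\rm pool},& B\ge n_s.\end{cases}$$

In the first regime, the original Hedged Bandits method with a tuned partition is already optimal up to logarithmic factors. In the last regime, the ensemble reaches in $T$ rounds the average regret that one LL reaches in $sT$ rounds.

## VII. Extensions

**Centralized control.** Suppose that a controller sees all instances, all past labels and all past outputs of selected rules. In each round it selects one rule per LL, then observes their outputs and predicts.

**Theorem 4 (Lower bound for centralized systems).** For every such controller and every $s\le M$, there is a problem with binary labels that satisfies Assumption 1, has $\mu_{(1)}=\mu_{(s)}$, and forces $\mathrm{Reg}^{(s)}(T)\ge cT\varepsilon_{\rm pool}/\log(2s)$.

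*Proof.* See Appendix D.

Hence isolation costs only logarithmic factors once the tags can name the cells.

**Feedback.** The comparisons made by Cascade can instead be made by the LLs, if the EL may reply to them.

**Corollary 1.** Suppose that the EL may send one bit to each LL after each round. Then two tags suffice for $\mathrm{Reg}^{(s)}(T)\le CT\varepsilon_{\rm pool}\log^2T$, simultaneously for all $s$.

*Proof.* Let LL $i$ run Scouting IUP with all cells numbered, and maintain the weights $w_{i,b}$ itself. As its tag it sends a bit drawn with mean $q_i(t)$. The EL follows the LL of largest index that sent $1$, or LL $1$ if there is none.

Redefine $U_i(t)$ as the reward of the LL of largest index at most $i$ that sent $1$, or $0$ if there is none. The EL returns the bit $U_{i-1}(t)$ to LL $i$, which can then perform the update. We still have $\mathrm E[U_i(t)-U_{i-1}(t)]=\mathrm E[q_i(t)\delta_i(t)]$ and $R_{\rm EL}(t)\ge U_M(t)$. Moreover, $U_{i-1}$ is a function of the data and the randomness of LLs $1,\dots,i-1$. Appendix B therefore applies with $B=\infty$. ∎

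## VIII. Illustrative Results

The following exponents are computed from Theorems 2 and 3, with logarithmic factors omitted. We report no experiments.

**Size of the tag.** Take $d=10$, as in the experiments of [1], with $\alpha=1$, $K=s=T^{1/4}$ and $B=T^\beta$.

| Tag size | Minimax regret |
|---|---|
| $\beta\le3/8$ | $T^{15/16}$ |
| $3/8\le\beta\le5/6$ | $T^{1-(1+\beta)/22}$ |
| $\beta\ge5/6$ | $T^{11/12}$ |

An exploration flag together with both endpoints of a confidence interval, rounded to the target accuracy $T^{-1/12}$, takes $O(T^{1/6})$ values. Here such a report cannot improve the worst-case exponent, however it is computed or used.

**Size of the ensemble.** Take $\alpha=d=1$, $K=T^{1/2}$ and $B=2$. The regret stays at $T^{5/6}$ until $s=T^{1/6}$. It then decreases as $s^{-1/4}$ and reaches $T^{2/3}$ at $s=T^{5/6}$. With unrestricted tags it reaches $T^{2/3}$ at $s=T^{1/2}$.

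## IX. Related Works

**Ensembles of learners.** The closest work is [1], which supplies the model, the local oracles and IUP. Corralling [4] combines bandit algorithms when only the chosen action is evaluated, and aims to match the best of them. Our benchmark adapts the quantile regret of [5]. Applying a quantile algorithm to unchanged LLs improves the logarithm in the aggregation term, but leaves their learning cost unchanged.

**Speed-ups from additional observations.** Hillel et al. [6] study players that explore the same arms, and combine random shortlists by voting. Learning with limited advice [7], [8] concerns a central learner that queries several members of one pool. Hanna et al. [9] study the cost of communicating contexts for a common linear reward model. Our LLs have no arms or parameters in common, and the LL worth following changes with contexts that the EL does not see.

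**Multiple good arms.** Random subsampling is a standard way to exploit many optimal arms. With ordinary bandit feedback, one cannot adapt optimally to their unknown number [10], [11]. Here each LL may have only one good rule per cell. The multiplicity lies across learners, and adapting to it costs only logarithmic factors.

**Techniques.** The two-expert update comes from Even-Dar et al. [2] and Sani et al. [3]. Composing comparisons that almost never lose is an idea of Kapralov and Panigrahy [12]. Our signed weights on square numbers follow Špalek's dual polynomial for OR [13], and related moment-matching priors appear in support estimation [14]. The chi-square calculation is in the spirit of [15]. Exponents with a doubled dimension also occur in communication-constrained density estimation [16], where the constraint limits what is learned about an unknown distribution. Our tag lower bound (Appendix E) holds even when the EL is told the distribution.

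## X. Conclusion

We determined, up to logarithmic factors, how much faster an ensemble of isolated contextual bandits can learn than one of its members. With enough good learners, the whole cost of searching among $K$ rules disappears. In a one-way system, this gain is governed by how many cells the learners can identify to the EL. The sharp logarithmic factors remain open.

## Appendix A. Proof of Theorem 1

We use the following bound [17, Theorem 3.1]. On any fixed sequence of $N$ reward vectors in $[0,1]^k$, anytime Exp3 has expected regret at most $2\sqrt{Nk\log k}$ against each action.

For $m\in\mathcal L$ we have

$$k_mm^d\le\min\{Tm^{-2\alpha},Km^d\}\le T\varepsilon_{\rm solo}^2. \tag{1}$$

The last inequality follows by using the first term of the minimum when $m^{-\alpha}\le\varepsilon_{\rm solo}$, and the second term otherwise.

Let $g(t)\ge0$ be the difference between the best accuracy at $X_i(t)$ and the accuracy of IUP's proposal. The coin at time $t$ is independent of $g(t)$, so

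$$\mathrm E\sum_tg(t)=2\,\mathrm E\sum_{t:\,\text{heads}}g(t)\le CT\varepsilon_{\rm solo}\sqrt{\log T}.$$

The inequality holds because the heads rounds form a run of IUP on at most $T$ i.i.d. samples.

Now condition on the data and on all randomness of LL $i$ except that of its Exp3 copies. IUP is updated only on heads, so each copy faces a fixed reward sequence. By Cauchy–Schwarz, the total expected regret of the copies against IUP's proposals is at most $2\sqrt{Tm^d(k_m+1)\log(k_m+1)}$. Inequality (1) completes the proof. ∎

## Appendix B. Proof of Theorem 2

**Lemma 1.** Fix $i$, and let $\mathcal T_b$ be the set of rounds in which LL $i$ sends tag $b$. For every realization and every set $\mathcal B$ of tags,

$$\sum_{t=1}^Tq_i(t)\delta_i(t)\ge\sum_{b\in\mathcal B}\Big(\sum_{t\in\mathcal T_b}\delta_i(t)-23\sqrt{|\mathcal T_b|}\log T\Big)-2T^{-3/2}.$$

*Proof.* Consider one block, possibly incomplete, of nominal length $2^j\le T$. Each update multiplies $1+w$ by $1+\eta q\delta$. Hence, summing over the block,

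$$\eta\sum q\delta\ge\log(1+w_{\rm end})-\log(1+T^{-3})\ge\max\{0,\log w_{\rm end}\}-T^{-3}.$$

Since $|\eta\delta|\le1/2$, we have $\log w_{\rm end}\ge\eta\sum\delta-\eta^22^j-3\log T$. Therefore

$$\sum q\delta\ge\max\Big\{0,\ \sum\delta-6.5\cdot2^{j/2}\log T\Big\}-2T^{-5/2}.$$

Use the second term of the maximum for tags in $\mathcal B$, and the first for all other tags. There are at most $T$ nonempty blocks. Those of tag $b$ satisfy $\sum_j2^{j/2}\le3.5\sqrt{|\mathcal T_b|}$. ∎

Put $u_i=\mathrm E\sum_tU_i(t)$. Taking $\mathcal B=\emptyset$ gives

$$u_i\ge u_{i-1}-2T^{-3/2}. \tag{2}$$

**The rate of one learner.** Let $i$ have the best oracle, and let $\mathcal B$ contain all tags it uses. By (1), there are at most $2T\varepsilon_{\rm solo}^2$ of them. Lemma 1 and Cauchy–Schwarz give $u_i\ge\mathrm E\sum_tV_i(t)-CT\varepsilon_{\rm solo}\log T$. Theorem 1 and (2) then yield

$$\mathrm{Reg}^{(s)}(T)\le\mathrm{Reg}^{(1)}(T)\le CT\varepsilon_{\rm solo}\log T. \tag{3}$$

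**The contribution of each learner.** Fix any $i$ and any $m\in\mathcal L$. For each cell $p$ of the partition with parameter $m$, let $f_p\in\mathcal F_i$ be optimal at the center of $p$. It is within $2L(\sqrt d/m)^\alpha$ of optimal throughout $p$.

Call $p$ *lucky* if LL $i$ drew this $m$, numbered $p$ and shortlisted $f_p$. Every cell is lucky with probability $2\theta_m$, where

$$\theta_m=\frac{k_mr_m}{2|\mathcal L|Km^d}.$$

Let $p(t)$ be the cell containing $X_i(t)$. Let $E_t$ indicate that $p(t)$ is lucky and the coin shows tails. Conditionally on all the data and on the randomness of the other LLs, $E_t$ has mean $\theta_m$. This conditioning determines $U_{i-1}(t)$ and $R_{f_{p(t)}}(t)$, so

$$\mathrm E[E_tU_{i-1}(t)]=\theta_m\mathrm E\,U_{i-1}(t),\qquad \mathrm E[E_tR_{f_{p(t)}}(t)]\ge\theta_m(\mu_i-Cm^{-\alpha}). \tag{4}$$

Apply Lemma 1 to the tags of the lucky cells. These tags are sent exactly when $E_t=1$. In each lucky cell, compare Exp3 with $f_p$, conditioning as in Appendix A. If $N_p$ is the total number of visits to $p$, the Exp3 regret and the square-root term of Lemma 1 add up to at most $C\sqrt{k_mN_p}\log T$.

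Luck is independent of $N_p$. By Cauchy–Schwarz and (1), the expected total of these errors is at most

$$2\theta_mC\sqrt{k_mm^dT}\log T\le2\theta_mCTm^{-\alpha}\log T.$$

Together with (4), and with $e_m=Cm^{-\alpha}\log T$ for a suitable $C$, this proves

$$u_i\ge(1-\theta_m)u_{i-1}+\theta_mT(\mu_i-e_m)-2T^{-3/2}. \tag{5}$$

Consider the deficit $\big(T(\mu_{(s)}-e_m)-u_i\big)_+$, which starts at no more than $T$. Apart from the additive term $2T^{-3/2}$, it shrinks by the factor $1-\theta_m$ at each of the $s$ best LLs by (5), and does not grow at the others by (2). Since $M\le T$,

$$\mathrm{Reg}^{(s)}(T)\le CTm^{-\alpha}\log T+Te^{-s\theta_m}+2. \tag{6}$$

**Choice of $m$.** Put $\lambda=8|\mathcal L|\log T\le C\log^2T$ and $\varepsilon'=\lambda^{1/3}\max\{\varepsilon_{\rm pool},\varepsilon_{\rm tag}\}$. If $2\varepsilon'\ge\varepsilon_{\rm solo}$, then $\varepsilon_{\rm solo}\le2\lambda^{1/3}\varepsilon(s,B)$, and (3) proves the theorem.

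Otherwise, let $m$ be the largest power of two with $m^{-\alpha}\ge\varepsilon'$. Then $m\in\mathcal L$ because $\varepsilon'\ge T^{-\gamma}$. Also $m^{-\alpha}<2\varepsilon'<\varepsilon_{\rm solo}$, so $k_m\ge\frac12Tm^{-2\alpha-d}$. Using $r_m\ge\frac12\min\{B,m^d\}$ and $(2\alpha+d)/\alpha\ge3$, we obtain

$$s\theta_m\ge\frac1{8|\mathcal L|}\min\Big\{\frac{sT}{Km^{2\alpha+d}},\frac{sBT}{Km^{2\alpha+2d}}\Big\}\ge\frac\lambda{8|\mathcal L|}=\log T.$$

Now (6) proves the theorem. ∎

## Appendix C. Preliminaries for the Lower Bounds

We bound the regret averaged over a prior on problems. Labels lie in $\{-1,1\}$. The *advantage* of a prediction is twice its probability of being correct, minus one. LLs $s+1,\dots,M$ have constant instances and rules that output independent fair signs. They carry no information and are ignored below.

For an integer $m$, put

$$n=m^d,\qquad\Delta=\min\{1/4,L\}\,m^{-\alpha}.$$

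Each of the first $s$ LLs has its instance uniform on $n$ grid points with spacing $1/m$, which we also call cells. The accuracies of a rule at different cells differ by at most $\Delta$. They therefore satisfy Assumption 1 on the grid and extend to $[0,1]^d$ with the same Hölder constant. In every construction, $\mu_1=\dots=\mu_s=(1+\Delta)/2$.

A *search experiment* has an unknown set $G$ of good rules in one cell, and lasts at most $T$ rounds. In each round the cell is visited with probability $1/n$, independently of the past. On a visit, the learner selects a rule $f$ and sees a fresh sign $W$ with mean $\Delta\,\mathrm I(f\in G)$. The conditional laws of all other observations do not depend on $G$.

The *history* includes the learner's random seeds. Write $\mathrm P_G$ for its law, and $\mathrm P_k$ for the joint law when $G$ is a uniform $k$-subset of the $K$ rules.

**Lemma 2.** Let $I\ge\Delta^2T/n$ and $1\le k\le J<K$. For every event $\mathcal E$ and every rule $a$ determined by the history,

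$$\mathrm P_k(\mathcal E,\ a\in G)\le\frac{ek}J\,\mathrm P_J(\mathcal E)+e^{2I-K/J}.$$

*Proof.* Fix $G$ of size $k$. Let $\Lambda_f$ be the product of $1+\Delta W$ over the selections of $f$ in the cell, and put $\Pi=\prod_{f\notin G}\Lambda_f$. For a fair sign $W$, we have $\mathrm E(1+\Delta W)^{-1}\le1+2\Delta^2$. Thus $\mathrm E_G\Pi^{-1}\le(1+2\Delta^2/n)^T\le e^{2I}$, and

$$\mathrm P_G(\Pi<e^{-K/J})\le e^{2I-K/J}.$$

Let $G'$ be a uniform superset of $G$ of size $J$. It contains each $f\notin G$ with probability $v=(J-k)/(K-k)\le J/K$. By Jensen's inequality, the density of the mixture $\mathrm E_{G'}\mathrm P_{G'}$ with respect to $\mathrm P_G$ satisfies

$$\mathrm E_{G'}\prod_{f\in G'\setminus G}\Lambda_f\ge\Pi^v.$$

This is at least $1/e$ when $\Pi\ge e^{-K/J}$. Consequently,

$$\mathrm P_G(\mathcal E,\ a\in G)\le e\,\mathrm E_{G'}\mathrm P_{G'}(\mathcal E,\ a\in G)+e^{2I-K/J}.$$

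Average over $G$. On the right, given $G'$ and the history, $G$ is a uniform $k$-subset of $G'$. It contains $a$ with probability at most $k/J$. ∎

## Appendix D. Proof of Theorem 4

**The cost of learning the labels.** This is the usual Assouad argument. Take $m=\lceil T^{1/(2\alpha+d)}\rceil$. All $s$ LLs see the same cell $p$, and their rules are copies of the two constant predictions. Let $\mathrm E[Y\mid p]=\Delta\sigma_p$, with independent uniform signs $\sigma_p$.

The laws of $T$ samples under the two values of one $\sigma_p$ have Kullback–Leibler divergence at most $3\Delta^2T/n\le3/16$. By Pinsker's inequality, the prediction in cell $p$ differs from $\sigma_p$ with probability at least $1/3$. Each such prediction costs $\Delta$ in expectation, so some problem has

$$\mathrm{Reg}^{(s)}(T)\ge cT^{1-\gamma}. \tag{7}$$

This proves the theorem if $K<36s\log(4s)$.

**The cost of searching.** Otherwise, put $I=K/(36s)$, $J=12s$ and $m=\lceil(T/I)^{1/(2\alpha+d)}\rceil$. The LLs' cells and the uniform label are independent. Each cell of each LL has one good rule, chosen independently and uniformly. Given the cells and the label, outputs are independent. Good rules have advantage $\Delta$, and all others output fair signs.

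Fix a round and an LL, and condition on its current cell. Include the other current cells in the history. Lemma 2 with $k=1$ shows that the selected rule is good with probability at most $e/J+e^{-I}\le1/(2s)$.

Given the problem, the past and the current cells, the advantage of the final prediction is at most the total variation distance between the laws of the outputs under the two labels. This is at most $\Delta$ times the number of good rules selected, so the expected advantage is at most $\Delta/2$. The regret is therefore at least $T\Delta/4\ge cT\varepsilon_{\rm pool}$. ∎

## Appendix E. Proof of Theorem 3

A controller can simulate any one-way system. By Theorem 4, it suffices to prove the bound with $\varepsilon=\min\{\varepsilon_{\rm solo},\varepsilon_{\rm tag}\}$ in place of $\varepsilon(s,B)$.

### 1. Parameters

Put

$$D=\lceil2\log_2s\rceil+32,\qquad \nu=\frac1{8\sqrt D},\qquad m=\Big\lceil\big(100D^{4/3}/\varepsilon\big)^{1/\alpha}\Big\rceil,\qquad I=Tm^{-2\alpha-d}.$$

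Then $m^{-\alpha}\ge\varepsilon/(200D^{4/3})$ and $I\ge\Delta^2T/n$. If $I<D$, then $\varepsilon\le200D^{5/3}T^{-\gamma}$, and (7) finishes the proof. We may thus assume

$$D\le I\le\frac K{10^6D^4}\min\Big\{1,\frac n{sB}\Big\}. \tag{8}$$

The upper bounds follow from $\varepsilon\le\varepsilon_{\rm solo}$, $\varepsilon\le\varepsilon_{\rm tag}$ and $(2\alpha+d)/\alpha\ge3$. Put $J=\lfloor K/(3I)\rfloor$, so that $K>J\ge K/(6I)\ge D^2$.

### 2. The prior

Let $\omega_1,\dots,\omega_D$ be probabilities with $\omega_j$ proportional to $\binom{2D}{D+j}$. If $P$ is a polynomial of degree less than $D$, the $2D$th finite difference of $j\mapsto P(j^2)$ vanishes. Pairing the terms $j$ and $-j$ gives

$$\sum_{j=1}^D\omega_j(-1)^{j+1}P(j^2)=\kappa P(0),\qquad \kappa=\frac{\binom{2D}D}{4^D-\binom{2D}D}\ge\frac1{2\sqrt D}. \tag{9}$$

Each cell $p$ of an LL has a type $\sigma_p\in\{-1,0,1\}$ and a set $G_p$ of good rules. Under the *product prior*, cells are drawn independently as follows.

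- With probability $1/2$, the cell is a *decoy*: $\sigma_p=0$, and $G_p$ is a uniform $J$-subset.
- With probability $\omega_j/2$, we set $\sigma_p=(-1)^{j+1}$, and $G_p$ is a uniform $j^2$-subset.

The average $\bar\sigma=n^{-1}\sum_p\sigma_p$ is at most $1$ and has mean $\kappa/2\ge2\nu$. Hence $\Pr(\bar\sigma\ge\nu)\ge\nu$. We draw the parameters of the $s$ LLs independently, each from the product prior conditioned on $\bar\sigma\ge\nu$.

### 3. The data

Each round has a uniform label $Y$ and an independent hidden state, common to all LLs. Given both, the LLs independently receive a cell and an unobserved *hint* $\Xi\in\{-1,1\}$. The good rules of the cell output the hint. The other rules output independent fair signs. There are three states.

- **Hard**, with probability $\Delta$. The cell $p$ is uniform, and the hint has mean $\sigma_pY$.
- **Easy**, with probability $(1-\nu)\Delta$. For each $p$, with probability $(1-\sigma_p)/(n(1-\nu))$ the cell is $p$ and $\Xi=Y$. These probabilities sum to at most $1$ because $\bar\sigma\ge\nu$. With the remaining probability, the cell is uniform and the hint is fair.
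- **Blank**, with the remaining probability. The hint is fair. The cell has the law that makes its overall marginal uniform.

The last law exists because the first two states give each cell total mass at most $4\Delta/n\le1/n$. For every cell,

$$\mathrm E[Y\Xi\mid p]=\Delta\sigma_p+\Delta(1-\sigma_p)=\Delta.$$

Also, $Y$ is independent of $(p,Y\Xi)$. An LL therefore sees a uniform cell, an independent uniform label, and a correctness sign with mean $\Delta\,\mathrm I(f\in G_p)$. This law involves only its own sets $G_p$, and is defined even when $\bar\sigma<\nu$.

Let $\mathrm P^\circ$ and $\mathrm E^\circ$ refer to one LL facing this law under the unconditioned product prior. The LL receives no messages. Thus every nonnegative function $F$ of its parameters and history satisfies

$$\mathrm EF\le\nu^{-1}\mathrm E^\circ F. \tag{10}$$

### 4. What one LL can know

Fix a round and an LL. Let $\mathcal H$ be its history before that round, including all random seeds. Let $a_p$ be the rule it would select in cell $p$, and put

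$$\xi_p=\sigma_p\,\mathrm I(a_p\in G_p).$$

This is the advantage of that rule in a hard round. Under $\mathrm P^\circ$, the variables $\xi_p$ are independent given $\mathcal H$, because both the prior and the likelihood factor over cells. Each cell is a search experiment. The next two lemmas bound the posterior second moment and the posterior mean of $\xi_p$.

**Lemma 3.** Let $g_p=\mathrm E^\circ[\xi_p^2\mid\mathcal H]$ and $\tau=eD^2/J$. Then $\mathrm E^\circ(g_p-\tau)_+\le2^{-D}$.

*Proof.* Let $\mathcal E=\{g_p>\tau\}$. By Lemma 2 and $K/J\ge3I$,

$$\mathrm E^\circ[g_p\mathrm I(\mathcal E)]=\sum_j\frac{\omega_j}2\mathrm P_{j^2}(\mathcal E,\ a_p\in G_p)\le\frac\tau2\mathrm P_J(\mathcal E)+e^{-I}\le\tau\,\mathrm P^\circ(\mathcal E)+2^{-D}.$$

The last step uses $I\ge D$ and the prior probability $1/2$ of a decoy. Subtracting $\tau\,\mathrm P^\circ(\mathcal E)$ proves the claim. ∎

**Lemma 4.** Let $z_p=\mathrm E^\circ[\xi_p\mid\mathcal H]$. Then $\mathrm E^\circ|z_p|\le3\cdot2^{-D}$.

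*Proof.* We have $\mathrm E^\circ|z_p|=\mathrm E^\circ[\sigma_pO]$, where $O=\operatorname{sign}(z_p)\,\mathrm I(a_p\in G_p)$. We first simulate $O$ with few membership queries to $G_p$. Put

$$Q=\lfloor K/(11D)\rfloor,\qquad\zeta=Q/(18K),\qquad N_0=\lfloor\zeta^2/\Delta^2\rfloor.$$

By (8) and $D\ge32$, we have $Q\ge K/(12D)\ge3D$ and $\zeta^2Q\ge18I$.

Let $\rho_0$ and $\rho_1$ be the laws of $N_0$ correctness signs of a bad and a good rule. By Pinsker's inequality, their total variation distance is at most $\Delta\sqrt{N_0}\le\zeta$. Hence there are distributions $\rho,\rho_0',\rho_1'$ with $\rho_g=(1-\zeta)\rho+\zeta\rho_g'$ for $g=0,1$.

The simulator marks each rule independently with probability $\zeta$. It queries each marked rule and draws its first $N_0$ signs in cell $p$ from the appropriate $\rho_g'$. For an unmarked rule it draws them from $\rho$, without a query. When a rule is selected more than $N_0$ times in $p$, the simulator queries it and draws its further signs independently with the correct mean. Finally it queries $a_p$. All other observations are generated without queries. This produces $O$ with the correct law given $G_p$.

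A binomial variable $X$ satisfies $\Pr(X\ge x)\le2^{-x}$ whenever $x\ge6\,\mathrm EX$. The number of marked rules has mean $Q/18$. The number of visits to $p$ has mean at most $T/n$, and $(N_0+1)Q/3\ge\zeta^2Q/(3\Delta^2)\ge6T/n$. Thus, except with probability $2\cdot2^{-D}$, fewer than $Q/3$ rules are marked and fewer than $Q/3$ are selected more than $N_0$ times. In that case at most $Q$ queries are made.

Let $O'$ equal $O$ if $Q$ queries suffice, and $0$ otherwise. Fix the simulator's randomness, and pad its queries to exactly $Q$ distinct rules. For a uniform $k$-subset $G_p$, the number $N$ of positive answers is hypergeometric. All answer strings with the same $N$ are equally likely, even though the queries are adaptive. Moreover, $O'=0$ if $N=0$. Hence

$$\mathrm E_kO'=\sum_{r=1}^Qc_r\,\mathrm P_k(N=r),$$

with coefficients $|c_r|\le1$ that do not depend on $k$. By inclusion–exclusion,

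$$\mathrm P_k(N=r)=\sum_{l=r}^Q(-1)^{l-r}\binom lr\beta_l(k),\qquad \beta_l(k)=\binom Ql\frac{k(k-1)\cdots(k-l+1)}{K(K-1)\cdots(K-l+1)}.$$

So $\mathrm E_kO'=\sum_{l=1}^Qc_l'\beta_l(k)$ with $|c_l'|\le2^l$.

The polynomial $\beta_l$ has degree $l$ and vanishes at $0$. By (9), the terms with $l<D$ contribute nothing to $\mathrm E^\circ[\sigma_pO']$. For $l\ge D$ and integers $0\le k\le D^2$,

$$0\le2^l\beta_l(k)\le\frac{(2QD^2/K)^l}{l!}\le\Big(\frac{2eQD}K\Big)^l\le2^{-l}.$$

Therefore $|\mathrm E^\circ[\sigma_pO']|\le\frac12\sum_{l\ge D}2^{-l}=2^{-D}$. Adding the truncation error proves the lemma. ∎

### 5. What the EL can know

For $h\in\{-1,1\}$ and a tag $b$, let $A_{h,b}$ be the set of cells in which the LL would attach $b$ to the output $h$. For each $h$, these sets partition the cells and are determined by $\mathcal H$. Given the parameters and $\mathcal H$, its message in a hard round with label $y$ has law

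$$P_y(h,b)=\frac1{2n}\sum_{p\in A_{h,b}}(1+hy\xi_p).$$

For either label, the chi-square divergence of $P_y$ from $P_0(h,b)=|A_{h,b}|/(2n)$ is

$$\chi^2=\frac1{2n}\sum_{h,b:\,A_{h,b}\ne\emptyset}\frac1{|A_{h,b}|}\Big(\sum_{p\in A_{h,b}}\xi_p\Big)^2.$$

Conditional independence and $|z_p|\le1$ give, for each of these sets $A$,

$$\frac1{|A|}\mathrm E^\circ\Big[\Big(\sum_{p\in A}\xi_p\Big)^2\Bigm|\mathcal H\Big]\le\frac1{|A|}\Big(\sum_{p\in A}z_p\Big)^2+\frac1{|A|}\sum_{p\in A}g_p\le\tau+\sum_{p\in A}\big(|z_p|+(g_p-\tau)_+\big).$$

Lemmas 3 and 4 now yield

$$\mathrm E^\circ\chi^2\le\frac{B\tau}n+4\cdot2^{-D}\le\frac{6eD^2BI}{nK}+4\cdot2^{-D}\le\frac{\nu^3}{8s}. \tag{11}$$

In the last step, each term is at most $\nu^3/(16s)$. For the first this follows from (8), and for the second from $2^D\ge2^{16}sD^{3/2}$.

Reveal to the EL the parameters, all seeds, the entire past and the current state. Its advantage is $0$ in a blank round and at most $1$ in an easy round. In a hard round, it is at most the total variation distance between the joint laws of the messages under the two labels.

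These laws are products over the LLs. Compare each with the product of the laws $P_0$, use Pinsker's inequality, and bound each Kullback–Leibler divergence by the chi-square divergence. The distance is at most $(2\sum_{i\le s}\chi_i^2)^{1/2}$. By (10), (11) and Jensen's inequality, its expectation is at most $\nu/2$.

The expected advantage of the EL in every round is thus at most $\Delta(1-\nu/2)$, while each of the $s$ oracles has advantage $\Delta$. Consequently, some problem has

$$\mathrm{Reg}^{(s)}(T)\ge T\Delta\nu/4\ge cT\varepsilon D^{-11/6}.$$

Since $D\le C\log(2s)$, the theorem follows. ∎

**Remark 2 (Rules that see only their own instance).** The lower bounds also hold if each rule's output must be a function of its instance and a private coin. Replace each grid point by a cluster of $2N$ points within distance $1/(4m)$. Color half of each cluster $+1$ and half $-1$, uniformly at random as part of the problem. Draw the instance uniformly from the points of its cluster whose color equals the hint, and let good rules output the color.

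Accuracies are constant on clusters and differ by at most $\Delta/2$, so Assumption 1 still holds. Averaged over the colorings, the positions within clusters are within total variation $O(sT^2/N)$ of independent uniform noise. They act as random seeds, which our proofs allow, so the bounds persist for large $N$. The search construction of Appendix D is handled in the same way, with independent hints.
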